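\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\pb}{\bar p}

\title{\bf Minimax Error Bounds for Sparse Linear Classifiers\\ with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the misclassification excess risk in multinomial logistic regression
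with $L$ classes, $n$ observations and $d_0$ relevant features out of $d$. For
bounded logits, Levy and Abramovich obtained the rate
$\sqrt{d_0(L+\ln(de/d_0))/n}$ under a restricted eigenvalue condition. We show
that the minimax rate for bounded logits is $\sqrt{d_0\ln(Lde/d_0)/(nL)}$. It is
smaller by a factor of up to $L/\sqrt{\ln L}$ and needs no condition on the
design. More generally, we find the minimax rate when all class probabilities
lie between $a/L$ and $\pb$, with or without a low-noise condition. The upper
and lower bounds agree up to constants once $n/(d_0L)$ exceeds a power of
$\ln n$. The optimal classifier combines a squared hinge loss having random
margins with a search over feature subsets. A convex Slope classifier loses only
a logarithmic factor for well-conditioned sub-Gaussian designs, and under the
earlier design assumptions its bound is free of $L$. For bounded logits we also
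settle the rate under double row-wise sparsity and, up to a logarithmic factor,
under low-rank sparsity.
\end{abstract}

\section{Introduction}

Classification problems with hundreds or thousands of classes are now routine,
and they usually come with many features, few of which matter. The price of not
knowing the relevant features is well understood. The price of many classes is
less clear, because their number $L$ acts in two opposite directions. It
multiplies the number of parameters, but it also makes the class probabilities
small, and with them the cost of a wrong decision.

One line of work bounds the risk through the capacity of a family of classifiers
\citep[e.g.,][]{daniely}. In its recent form \citep{li}, it gives the excess
risk $\sqrt{R^*d_N/n}+d_{DS}/n$ up to logarithms, where $R^*$ is the oracle risk
and $d_N$, $d_{DS}$ are the Natarajan and Daniely--Shalev-Shwartz dimensions.
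For linear classifiers with $d_0\ge2$ features both dimensions are at least of
order $d_0L$.

Another line assumes a multinomial logistic model and plugs in estimated
coefficients. With $d_0$ relevant features out of $d$, \citet{agl} obtained the
rate $\sqrt{d_0(L+\ln(de/d_0))/n}$. \citet{la}, whose results are our starting
point, attained it by group Slope for anisotropic designs and derived analogous
bounds for doubly sparse and low-rank coefficient matrices. \citet{tian} studied
column-wise sparsity with sub-Gaussian features. They pointed out that the
effective sample size for a column is $n/L$, and proved an excess risk bound
proportional to $L^{5/2}$. All these bounds increase with $L$.

The upper bounds of \citet{agl} and \citet{la} rely on bounded logits, while the
accompanying lower bounds range over models with no such restriction. The
minimax rate for bounded logits was therefore left undetermined. We show that it
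equals
\[
\sqrt{\frac{d_0\ln(Lde/d_0)}{nL}}
\]
when $d_0\ge2$, $n\ge d_0L\ln^4n$ and this quantity is below the trivial level
$1/L$. This is a special case of a rate that tracks the largest class
probability $\pb$ and returns to the earlier expression when $\pb$ is of order
one.

The excess risk is governed by the largest of the $L$ logit errors at the test
point, whereas the usual Kullback--Leibler argument controls the sum of their
squares. To replace the sum by the maximum one needs a sub-Gaussian bound for
each error at a given point, as in the analysis of contextual bandits
\citep{chu}. For the logistic maximum likelihood estimator, \citet{jun} proved
such a bound, but their leverage condition would require order $d_0^2$
observations per class. Our main tool is an estimator whose bias is removed by
symmetry. After a randomization of the loss, the noise seen by the estimator is
exchangeable across classes, whatever the true coefficients are. The error of a
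logit contrast then has essentially zero median, and it is enough to show that
it concentrates.

Section~\ref{sec:model} describes the model and the estimator.
Section~\ref{sec:main} gives upper and lower bounds for the three types of
sparsity, and Section~\ref{sec:example} converts them into sample sizes.
Section~\ref{sec:remarks} lists what remains open. The proofs are in the
appendices.

\section{Sparse multinomial logistic regression}\label{sec:model}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of
$(X,Y)\in\R^d\times\{1,\dots,L\}$, $L\ge2$, where
\begin{equation}\label{eq:model}
p_l(x)=P(Y=l\mid X=x)=\frac{\exp(\beta_l^Tx)}{\sum_{k=1}^L\exp(\beta_k^Tx)}.
\end{equation}
The matrix $B=(\beta_1,\dots,\beta_L)$ belongs to
$\cM=\{B\in\R^{d\times L}:B\one=0\}$. We write $P_X$ for the law of $X$,
$\mathcal X$ for its support and $V=\E XX^T$ when this matrix exists. The risk
$R(\eta)=P(Y\ne\eta(X))$ is minimized by $\eta^*(x)=\arg\max_l\beta_l^Tx$. The
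excess risk of a data-driven, possibly randomized, classifier is
$\cE(\widehat\eta,\eta^*)=\E R(\widehat\eta)-R(\eta^*)$.

\begin{assumption}\label{as:prob}
For a known $a\in(0,1]$ and some $\pb\le1$, we have $a/L\le p_l(x)\le\pb$ for
all $l$ and all $x\in\mathcal X$.
\end{assumption}

This is weaker than the bound on the logits,
\begin{equation}\label{eq:bounded}
|\beta_l^Tx|\le M\qquad\text{for all } l \text{ and } x\in\mathcal X,
\end{equation}
which \citet{la} obtain from a bounded support and bounded columns of $B$, and
on which their constants depend. Indeed, \eqref{eq:bounded} gives
Assumption~\ref{as:prob} with $a=e^{-2M}$ and $\pb=\min(1,e^{2M}/L)$.

Let $p_{(1)}(x)\ge p_{(2)}(x)$ be the two largest class probabilities.

\begin{assumption}\label{as:noise}
For some $\alpha\ge0$ and $0<h_0\le\pb$, we have
$P\big(p_{(1)}(X)-p_{(2)}(X)\le h\big)\le(h/h_0)^\alpha$ for all $h>0$.
\end{assumption}

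This is the usual low-noise condition with its two constants merged into $h_0$.
It is vacuous for $\alpha=0$, and for $\alpha>0$ the inequality $h_0\le\pb$ is
automatic. All rates will be expressed through the increasing concave function
\[
\Phi(u)=h_0^{-\frac{\alpha}{\alpha+2}}\,u^{\frac{\alpha+1}{\alpha+2}},
\]
so that $\Phi(u)=\sqrt u$ when no noise condition is imposed. It satisfies
\begin{equation}\label{eq:Phi}
\inf_{h>0}\Big\{h\Big(\frac h{h_0}\Big)^\alpha+\frac uh\Big\}\le2\Phi(u),
\qquad
\Phi(u)\ge\pb\Big(\frac{u}{\pb^2}\Big)^{\frac{\alpha+1}{\alpha+2}}.
\end{equation}

We now define the \emph{random margin estimator}. For $n\ge2$ set
\[
q=\frac{a^2}{e^3L},\qquad \tau=\frac{q}{10^5\ln n},\qquad
W_I=\sum_{i\in I}X_iX_i^T+\frac1{n^2}\sum_{i\notin I}X_iX_i^T,
\quad I\subseteq\{1,\dots,n\}.
\]
Inverses and determinants are taken on $\cS=\mathrm{span}(X_1,\dots,X_n)$.
Starting from $I=\{1,\dots,n\}$, delete from $I$, one at a time, any index with
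$X_i^TW_I^{-1}X_i>\tau$, until there is none. From now on $I$ is the final set,
$W=W_I$, and $H(x)=x^TW^{-1}x$ for $x\in\cS$. Draw independent standard
exponential variables $\varepsilon_i$ and let
\begin{equation}\label{eq:rm}
\widehat B_{rm}\in\arg\min_{\widetilde B}\Big\{\sum_{i\in I}
\big(\varepsilon_i+\ln a-1-\widetilde\beta_{Y_i}^TX_i\big)_+^2
+\frac q{n^2}\sum_{i\notin I}|\widetilde B^TX_i|_2^2\Big\},
\end{equation}
where $\widetilde B$ ranges over the matrices in $\cM$ with columns in $\cS$.
This is a convex quadratic program, and we take its solution of least norm. Put
$\widehat\eta_{rm}(x)=\arg\max_l\widehat\beta_{rm,l}^Tx$.

The deletion step adapts the outlier removal of \citet{dv}. Averaged over
$\varepsilon_i$, the loss in \eqref{eq:rm} is proportional near $B$ to the
multicategory exponential loss of \citet{zzh}. We keep the randomness because it
cancels the factor $\exp(\beta_l^Tx)$ in \eqref{eq:model} exactly. A related use
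of randomization to tilt a logistic model is the local case-control sampling of
\citet{fh}.

\section{Main results}\label{sec:main}

For $\cM_0\subseteq\cM$, let $\cP(\cM_0)$ be the set of pairs $(B,P_X)$ with
$B\in\cM_0$ that satisfy Assumptions~\ref{as:prob} and~\ref{as:noise} with given
$a,\pb,\alpha,h_0$. Define $\cP_M(\cM_0)$ in the same way, with
\eqref{eq:bounded} in place of Assumption~\ref{as:prob}. The letters $c,C$
denote positive absolute constants, and $C_M$ depends only on $M$.

\subsection{Global row-wise sparsity}\label{sec:global}

Let $\cM(d_0)$ consist of the matrices in $\cM$ with at most $d_0$ non-zero
rows. For a bounded design with restricted eigenvalue $\nu>0$, the bound of
\citet[Section 3.1]{la} for group Slope is of order
\begin{equation}\label{eq:old}
\Phi\Big(\frac{d_0(L-1)+d_0\ln(de/d_0)}{\nu n}\Big).
\end{equation}
In all comparisons we treat the unspecified constants of that paper as
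independent of $L$.

To select features, split the sample into three parts of size
$\lfloor n/3\rfloor$. On the first part, compute the random margin classifier
for every non-empty subset of the features. For each $k=1,\dots,d$, keep the
subset of size $k$ whose classifier makes the fewest errors on the second part.
Among these $d$ classifiers, let $\widehat\eta_{srm}$ be the one with the fewest
errors on the third part. It is a linear classifier, and it does not use $d_0$,
$\pb$, $\alpha$ or $h_0$. Define
\[
\Psi=\frac{\pb\,d_0}{n}\Big(L\pb\ln\frac e{\pb}+\ln\frac{de}{d_0}\Big).
\]

\begin{theorem}\label{th:upper}
For all $n\ge6$ and $1\le d_0\le d$,
\begin{equation}\label{eq:upper}
\sup_{\cP(\cM(d_0))}\cE(\widehat\eta_{srm},\eta^*)
\le\frac C{a^2}\Big\{\Phi(\Psi)+\frac{\pb\,d_0L\ln^2n}{n}\Big\}.
\end{equation}
\end{theorem}

No moment or eigenvalue condition on $P_X$ is involved. Since
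$\Psi/\pb^2\ge d_0L/n$, \eqref{eq:Phi} shows that the second term in
\eqref{eq:upper} is at most the first whenever
\begin{equation}\label{eq:n}
n\ge d_0L(\ln n)^{2\alpha+4}.
\end{equation}
For $n\ge d_0L$ it is at most $\ln^2n$ times the first. For $n<d_0L$ it can be
dropped, because then $\cE\le\pb\le\Phi(\Psi)$. The first term cannot be
improved.

\begin{theorem}\label{th:lower}
Let $a\le1/2$, $2/L\le\pb\le1$, $h_0\le\pb/640$ and
$C\ln^3(L\pb)\le d_0\le d$. Then
\[
\inf_{\widetilde\eta}\sup_{\cP(\cM(d_0))}\cE(\widetilde\eta,\eta^*)
\ge c\min\{h_0,\Phi(\Psi)\},
\]
where the infimum is over all classifiers. The bound persists if $P_X$ is
required to have bounded support and $V=I_d$.
\end{theorem}

Thus, for fixed $a$ and under the conditions of Theorem~\ref{th:lower} and
\eqref{eq:n}, the minimax excess risk is of order $\Phi(\Psi)$ whenever
$\Psi\le h_0^2$. For $\alpha=0$ we may take $h_0=\pb/640$, and the order is
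\[
\min\Big\{\pb,\ \ \pb\sqrt{\frac{d_0L\ln(e/\pb)}n}
+\sqrt{\frac{\pb\,d_0\ln(de/d_0)}n}\Big\}.
\]
The rate \eqref{eq:old} corresponds to $\pb$ of order one. Bounded logits
correspond to the other end of the range, where $\pb$ is of order $1/L$.

\begin{corollary}\label{cor:bounded}
If $n\ge6$ and \eqref{eq:n} holds, then
\begin{equation}\label{eq:new}
\sup_{\cP_M(\cM(d_0))}\cE(\widehat\eta_{srm},\eta^*)
\le C_M\,\Phi\Big(\frac{d_0\ln(Lde/d_0)}{nL}\Big).
\end{equation}
\end{corollary}

A matching lower bound for every $d_0\ge2$ follows from
Theorem~\ref{th:double} below. Even for $\nu=1$, the argument of $\Phi$ is
smaller than in \eqref{eq:old} by a factor of order between $L$ and $L^2/\ln L$.
The transition between few and many classes also moves: feature selection
dominates the error until $\ln L$, rather than $L$, reaches $\ln(de/d_0)$.

The classifier $\widehat\eta_{srm}$ searches over all subsets. Much of the gain
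is available by convex optimization under the following conditions, where
$|u|_{(1)}\ge\dots\ge|u|_{(d)}$ are the ordered absolute entries of $u$.

\begin{assumption}\label{as:design}
(i) All $\beta_l$ lie in a known compact convex set $\cB$, and
$|\beta^Tx|\le M$ on $\cB\times\mathcal X$.
(ii) $\max_j|x_j|\le b$ on $\mathcal X$, and
$u^TVu\ge\nu\sum_{j\le d_0}|u|_{(j)}^2$ for some $\nu>0$ and all $u\in\R^d$.
\end{assumption}

Both parts hold in the setting of \citet{la}. There $\cB$ is a Euclidean ball,
and their restricted eigenvalue condition, applied to the matrices
$u(e_1-e_2)^T$, gives the inequality in (ii).

We fit each contrast $\gamma_l=\beta_l-\beta_1$ from the two classes involved,
as in \citet{bg}, with the Slope penalty of \citet{bogdan}. Let
$\widehat\gamma_1=0$ and, for $l\ge2$,
\begin{equation}\label{eq:slope}
\widehat\gamma_l\in\arg\min_{\gamma\in\cB-\cB}\Big\{\frac Ln
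\sum_{i:Y_i\in\{1,l\}}\Big(\ln(1+e^{\gamma^TX_i})-\ind\{Y_i=l\}\gamma^TX_i\Big)
+\sum_{j=1}^d\lambda_j|\gamma|_{(j)}\Big\}.
\end{equation}
The \emph{pairwise Slope classifier} is
$\widehat\eta_{pS}(x)=\arg\max_l\widehat\gamma_l^Tx$. For $s\ge2$, let $K_s$ be
the least constant with $(\E|u^TX|^s)^{1/s}\le K_s(u^TVu)^{1/2}$ for all $u$.

\begin{theorem}\label{th:slope}
Let $B\in\cM(d_0)$ and let Assumptions~\ref{as:noise} and~\ref{as:design} hold.
Take $\lambda_j=Ab\sqrt{L\ln(de/j)/n}$ with a suitable constant $A$ depending
only on $M$, and put $\Delta=b^2d_0\ln(de/d_0)/\nu$. Then, for all $n$ and all
$s\ge2$,
\[
\cE(\widehat\eta_{pS},\eta^*)\le
C_M\,\Phi\Big(K_s^2L^{2/s}\,\frac{\Delta+s}{nL}\Big).
\]
With $\lambda_j\equiv0$ the bound holds with $\Delta=d$ for every $B\in\cM$, and
Assumption~\ref{as:design}(ii) is not needed.
\end{theorem}

Note that $K_2=1$, and that $\Delta\ge1$ because $\nu\le b^2$. The choices $s=2$
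and $s=2\ln(eL)$ give the next result.

\begin{corollary}\label{cor:slope}
Under the conditions of Theorem~\ref{th:slope},
\begin{equation}\label{eq:Lfree}
\cE(\widehat\eta_{pS},\eta^*)\le C_M\,\Phi(\Delta/n).
\end{equation}
If the design is sub-Gaussian, that is, $K_s\le K\sqrt s$ for all $s\ge2$, then
\[
\cE(\widehat\eta_{pS},\eta^*)\le
C_M\,\Phi\Big(\frac{K^2(\Delta+\ln L)\ln(eL)}{nL}\Big).
\]
\end{corollary}

The first bound removes the term $d_0(L-1)$ from \eqref{eq:old}, for every
sample size. In the second, for fixed $K$, $b$ and $\nu$, the argument of $\Phi$
exceeds that in \eqref{eq:new} by a factor of order at most $\ln(eL)$.

\subsection{Double row-wise sparsity}\label{sec:double}

Let $\cM(d_0,\mathbf m)\subseteq\cM(d_0)$ consist of the matrices whose $j$-th
non-zero row has at most $m_j$ non-zero entries. Rows sum to zero, so we take
all $m_j\ge2$. For sparse group Slope, \citet[Section 3.2]{la} obtained the
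order
\[
\Phi\Big(\frac{d_0\ln(de/d_0)+\sum_jm_j\ln(Le/m_j)}{\nu n}\Big).
\]
Our upper bounds apply to this smaller class as they stand. In particular,
\eqref{eq:Lfree} removes the sum over $j$. The next theorem shows that
\eqref{eq:new} is sharp here too.

\begin{theorem}\label{th:double}
Let $M\ge1/10$, $h_0\le1/(40L)$ and $2\le d_0\le d$. Then, even among bounded
designs with $V=I_d$,
\[
\inf_{\widetilde\eta}\sup_{\cP_M(\cM(d_0,\mathbf m))}\cE(\widetilde\eta,\eta^*)
\ge c\min\Big\{h_0,\ \Phi\Big(\frac{d_0\ln(Lde/d_0)}{nL}\Big)\Big\}.
\]
\end{theorem}

For bounded logits the minimax rate therefore does not depend on $\mathbf m$.
Two non-zero entries per row already make classification as hard as full rows
do.

\subsection{Low-rank sparsity}\label{sec:rank}

Let $\cM^*(r_0)$ consist of the matrices in $\cM$ of rank at most $r_0$. For the
nuclear norm penalty, \citet[Section 3.3]{la} obtained the order
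$\Phi\big(\chi\,r_0(L-1+d)/n\big)$, where $\chi$ is the condition number of $V$.
By \eqref{eq:Lfree}, the unpenalized version of \eqref{eq:slope} already attains
$\Phi(d/n)$ for every $n$. The single quadratic program \eqref{eq:rm} is nearly
optimal.

\begin{theorem}\label{th:rank}
Let $n,d\ge2$ and $1\le r_0\le\min(L-1,d)$. Then
\[
\sup_{\cP_M(\cM^*(r_0))}\cE(\widehat\eta_{rm},\eta^*)
\le C_M\Big\{\Phi\Big(\frac{d\ln(eL)}{nL}\Big)+\frac{d\ln^2n}n\Big\}.
\]
If $M\ge1/10$ and $h_0\le1/(40L)$, then, even among bounded designs with
$V=I_d$,
\[
\inf_{\widetilde\eta}\sup_{\cP_M(\cM^*(r_0))}\cE(\widetilde\eta,\eta^*)
\ge c\min\Big\{h_0,\ \Phi\Big(\frac{d\ln(er_0)}{nL}\Big)\Big\}.
\]
\end{theorem}

The last term of the upper bound is negligible under \eqref{eq:n} with $d_0=d$.
The two arguments of $\Phi$ differ by the factor $\ln(eL)/\ln(er_0)$, which is
bounded when $r_0$ is at least a fixed power of $L$. In the worst case, low rank
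thus brings at most a logarithmic gain.

\section{Example}\label{sec:example}

Take $\alpha=0$ and fix $M$, $b$, $\nu$ and $K$. The Bayes classifier is then
correct with probability of order $1/L$, so a natural goal is to recover all but
a small fraction $\delta$ of its accuracy. This amounts to an excess risk of
order $\delta/L$. Table~\ref{tab} lists the sample sizes that the bounds give
for this goal. The dependence on $L$ drops from $L^3$ to $L\ln L$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Classifier & Order of the sample size\\
\hline
group Slope, by \eqref{eq:old} & $\delta^{-2}d_0L^2(L+\ell)$\\
pairwise Slope & $\delta^{-2}d_0L^2\ell$\\
pairwise Slope, sub-Gaussian design & $\delta^{-2}L(d_0\ell+\ln L)\ln L$\\
random margins with subset selection &
$\delta^{-2}d_0L(\ell+\ln L)+\delta^{-1}d_0L\ln^2n$\\
\hline
necessary in the worst case ($d_0\ge2$) & $\delta^{-2}d_0L(\ell+\ln L)$\\
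\hline
\end{tabular}
\caption{Sample sizes for excess risk $\delta/L$, with $\ell=\ln(de/d_0)$.}
\label{tab}
\end{table}

\section{Concluding remarks}\label{sec:remarks}

When no class probability is much smaller than $1/L$, the difficulty of sparse
multiclass classification is set by the largest class probability. For bounded
logits the minimax excess risk decreases with the number of classes.

Several questions remain. We do not know whether the second term in
\eqref{eq:upper} can be removed when $n$ lies between $d_0L$ and the threshold
\eqref{eq:n}. Nor do we know whether the exact rate \eqref{eq:new} is attainable
in polynomial time when $d_0\ll d$. The logarithmic gap in
Theorem~\ref{th:rank} is open for small ranks. Finally, our procedures need $a$
or $\cB$ to be known, and we have not optimized their numerical constants.

\appendix

\section{Proofs of the upper bounds (Theorems \ref{th:upper}, \ref{th:slope}
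and \ref{th:rank})}\label{app:upper}

For arrays, $|\cdot|_1$ and $|\cdot|_2$ are the entrywise norms. The test point
$X$ is independent of everything else. For a classifier $\widehat\eta$ put
$\rho=p_{(1)}(X)-p_{\widehat\eta(X)}(X)\in[0,\pb]$, so that
$\cE(\widehat\eta,\eta^*)=\E\rho$. If $0<\rho\le h$, then
$p_{(1)}(X)-p_{(2)}(X)\le h$. Hence, for any event $\cA$ and any $h>0$,
$\E\rho\ind_\cA\le h(h/h_0)^\alpha+\E\rho^2\ind_\cA/h$, and \eqref{eq:Phi} gives
\begin{equation}\label{eq:compare}
\cE(\widehat\eta,\eta^*)\le2\Phi(\E\rho^2\ind_\cA)+\pb\,P(\cA^c).
\end{equation}

Suppose that $\widehat\eta(x)=\arg\max_l\widehat\beta_l^Tx$. Write
$l^*=\eta^*(X)$, $\hat l=\widehat\eta(X)$ and
$\xi_l=(\widehat\beta_l-\widehat\beta_{l^*}-\beta_l+\beta_{l^*})^TX$. From
$\widehat\beta_{\hat l}^TX\ge\widehat\beta_{l^*}^TX$ and $1-e^{-u}\le u$ we get
\begin{equation}\label{eq:regret}
0\le(\beta_{l^*}-\beta_{\hat l})^TX\le\xi_{\hat l},\qquad
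\rho\le p_{(1)}(X)\,\xi_{\hat l}.
\end{equation}

\subsection{Upper bounds for the random margin classifier}

We first treat the classifier without feature selection.

\begin{theorem}\label{th:generic}
Under Assumptions~\ref{as:prob} and~\ref{as:noise}, for all $n\ge2$,
\[
\cE(\widehat\eta_{rm},\eta^*)\le\frac C{a^2}
\Big\{\Phi\Big(\frac{dL\pb^2\ln(e/\pb)}n\Big)+\frac{\pb\,dL\ln^2n}n\Big\}.
\]
\end{theorem}

With $a=e^{-2M}$ and $\pb=\min(1,e^{2M}/L)$ this gives the upper bound of
Theorem~\ref{th:rank}. Since $\cE\le\pb$, we may and do assume $n\ge L$. Put
$t_n=4\ln n$ and write $\widehat B=\widehat B_{rm}$. The key step is a pointwise
bound in which the dimension does not appear.

\begin{proposition}\label{prop}
Let Assumption~\ref{as:prob} hold, let $n\ge L$, and condition on
$X_1,\dots,X_n$. There is an event $\Omega$ with $P(\Omega^c)\le9/n$ such that,
for every $x\in\cS$, all classes $l,k$ and $1\le t\le t_n$,
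\[
P\Big(\Omega,\ |x^T(\widehat B-B)(e_l-e_k)|>90\sqrt{H(x)t/q}\Big)\le8e^{-t}.
\]
\end{proposition}

Projecting the columns of $B$ on $\cS$ does not change $B^Tx$ for $x\in\cS$, so
in proving the proposition we assume that they lie in $\cS$. Define the noise
array
\[
z_{il}=\ind\{Y_i=l\}\,(\varepsilon_i+\ln a-\beta_l^TX_i)_+,
\qquad i\in I,\ 1\le l\le L.
\]
Let $\cK$ be the set of $D=(\delta_1,\dots,\delta_L)\in\cM$ with columns in
$\cS$ and $|\delta_l^TX_i|\le1$ for all $i\in I$ and all $l$. For
$\vartheta\in\{0,1\}$ put
\[
F_{z,\vartheta}(D)=\sum_{i\in I}\sum_{l=1}^L(z_{il}-1-\delta_l^TX_i)_+^2
+\frac q{n^2}\sum_{i\notin I}|(D+\vartheta B)^TX_i|_2^2.
\]
For $w\ge0$ we have $(u-w)_+=(u_+-w)_+$ and $(0-w)_+=0$. Consequently,
\begin{equation}\label{eq:identity}
\text{for } D\in\cK,\ \text{the objective in \eqref{eq:rm} at }
\widetilde B=B+D\ \text{equals } F_{z,1}(D).
\end{equation}
Each $F_{z,\vartheta}$ has compact sublevel sets in $\cK$, and so has a
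minimizer there. Let $\|D\|_W^2=\sum_l\delta_l^TW\delta_l$, and let $\cG$ be the
set of non-negative arrays $z$ such that
\[
\sum_{i\in I}\ind\{z_{il}\ge3\}X_iX_i^T+\frac q{n^2}\sum_{i\notin I}X_iX_i^T
\succeq\frac q2\,W\qquad\text{for all } l.
\]

\begin{lemma}\label{lem:stable}
Let $z\in\cG$, $z'\ge0$ and $z-z'=u+v$. If $D$ and $D'$ minimize
$F_{z,\vartheta}$ and $F_{z',\vartheta'}$ over $\cK$, then
\[
\|D-D'\|_W\le\sqrt{6/q}\,\Big(|u|_2+\sqrt{6\tau/q}\,|v|_1
+\tfrac12|\vartheta-\vartheta'|\Big).
\]
In particular, for $z\in\cG$ the minimizer $D^\vartheta(z)$ is unique and
continuous in $z$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Given $X_1,\dots,X_n$, the law of $z$ is invariant under permutations of the
classes, and $P(z\notin\cG)\le1/n$. Let $t>0$ and let $\mathcal Z$ be a Borel
set with $P(z\in\mathcal Z)\ge1/4$. With probability at least $1-4e^{-t}$ one
can write $z=z'+u+v$ with $z'\in\mathcal Z$, $|u|_2\le24\sqrt t$ and
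$|v|_1\le36t$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
Fix $x\in\cS$ and $l\ne k$, and for $z\in\cG$ let
$f^\vartheta(z)=x^TD^\vartheta(z)(e_l-e_k)$. The sets $\cG$ and $\cK$ are
invariant under permutations of the classes, and $F_{z,0}(D)$ is unchanged when
the same permutation is applied to $z$ and $D$. Swapping columns $l$ and $k$ of
$z$ therefore changes the sign of $f^0(z)$. By Lemma~\ref{lem:noise}, the set
$\mathcal Z=\{z\in\cG:f^0(z)\le0\}$ has probability at least
$P(z\in\cG)/2\ge1/4$.

For $t\le t_n$ we have $36t\sqrt{6\tau/q}\le\sqrt t$. Also
$|x^TD(e_l-e_k)|\le\sqrt{2H(x)}\,\|D\|_W$ by the Cauchy--Schwarz inequality. So
if $z\in\cG$ has the decomposition of Lemma~\ref{lem:noise}, then
Lemma~\ref{lem:stable} gives
\[
f^0(z)\le f^0(z)-f^0(z')\le\sqrt{12H(x)/q}\cdot25\sqrt t\le87\sqrt{H(x)t/q}.
\]
The same argument applies to $-f^0$. Lemma~\ref{lem:stable} also gives
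$|f^1(z)-f^0(z)|\le\sqrt{3H(x)/q}$. Hence
\begin{equation}\label{eq:tail}
P\Big(z\in\cG,\ |f^1(z)|>90\sqrt{H(x)t/q}\Big)\le8e^{-t},
\qquad1\le t\le t_n.
\end{equation}

Let $\Omega$ be the event that $z\in\cG$ and $|X_i^TD^1(z)(e_l-e_k)|\le0.6$ for
all $i\in I$ and all $l,k$. Since $H(X_i)\le\tau$ for $i\in I$ and
$90\sqrt{\tau t_n/q}<0.6$, \eqref{eq:tail} shows that
$P(\Omega^c)\le1/n+8nL^2n^{-4}\le9/n$.

The columns of $D^1(z)$ sum to zero, so on $\Omega$ averaging over $k$ gives
$|X_i^TD^1(z)e_l|\le0.6$. Thus no inequality constraint of $\cK$ is active at
$D^1(z)$. By \eqref{eq:identity}, $B+D^1(z)$ is a strict local minimizer of the
convex problem \eqref{eq:rm}, and hence its only global minimizer. So
$\widehat B-B=D^1(z)$ on $\Omega$, and \eqref{eq:tail} is the claim.
\end{proof}

The next lemma passes from a fixed point to a random one. Its exchangeability
argument follows \citet{fw}.

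\begin{lemma}\label{lem:leverage}
There is an event $\cA_0$, determined by $X_1,\dots,X_n,X$, on which $X\in\cS$
and $H(X)\le\tau$, and which satisfies $P(\cA_0^c)\le6d\ln n/(\tau n)$ and
$\E H(X)\ind_{\cA_0}\le2d/n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Condition on $X_1,\dots,X_n,X$ in $\cA_0$. Let $\Omega'$ be the intersection of
$\Omega$ with the event $\max_l|\xi_l|\le90\sqrt{H(X)t_n/q}$. By
Proposition~\ref{prop}, its complement has conditional probability at most
$9/n+8Ln^{-4}\le17/n$.

On $\Omega'$ all $|\xi_l|\le1$. By \eqref{eq:regret}, $\hat l$ then belongs to
the set $\Lambda=\{l:p_l(X)\ge p_{(1)}(X)/e\}$, which is determined by $X$ and
has at most $e/p_{(1)}(X)$ elements. For all $t\ge1$, the conditional
probability that $\Omega'$ occurs and $\max_{l\in\Lambda}\xi_l^2>90^2H(X)t/q$ is
at most $8|\Lambda|e^{-t}$; for $t>t_n$ it is zero. Integrating this tail and
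using \eqref{eq:regret},
\[
\E(\rho^2\ind_{\Omega'}\mid X_1,\dots,X_n,X)
\le C\,p_{(1)}^2(X)\ln\frac{e}{p_{(1)}(X)}\cdot\frac{H(X)}q
\le C\,\pb^2\ln\frac e{\pb}\cdot\frac{H(X)}q,
\]
because $u^2\ln(e/u)$ increases on $(0,1]$. For $\cA=\cA_0\cap\Omega'$,
Lemma~\ref{lem:leverage} now gives
\[
\E\rho^2\ind_\cA\le\frac{C\,dL\pb^2\ln(e/\pb)}{a^2n},\qquad
P(\cA^c)\le\frac{C\,dL\ln^2n}{a^2n}.
\]
Apply \eqref{eq:compare} and the inequality $\Phi(wu)\le w\Phi(u)$ for $w\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

We use the standard analysis of hold-out selection
\citep[Chapter 8]{massart}, keeping the factor $\pb$ in the variance.

\begin{lemma}\label{lem:holdout}
Let Assumptions~\ref{as:prob} and~\ref{as:noise} hold. Among fixed classifiers
$\eta_1,\dots,\eta_N$, let $\widehat\eta$ make the fewest errors on $m$
independent observations. Then
\[
\cE(\widehat\eta,\eta^*)\le3\min_j\cE(\eta_j,\eta^*)
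+C\,\Phi\big(\pb\ln(eN)/m\big).
\]
\end{lemma}

Let $S$ be a set of $d_0$ features that contains the non-zero rows of $B$, and
let $\widehat\eta_S$ be the classifier computed from these features on the first
part of the sample. Apply Lemma~\ref{lem:holdout} to the third part with $N=d$,
and to the second part with $N=\binom d{d_0}$, each time conditioning on the
preceding parts. Both $\ln d$ and $\ln\binom d{d_0}$ are at most
$d_0\ln(de/d_0)$, so
\[
\cE(\widehat\eta_{srm},\eta^*)\le9\,\cE(\widehat\eta_S,\eta^*)
+C\,\Phi\big(\pb\,d_0\ln(de/d_0)/n\big).
\]
The pair $(X_S,Y)$ follows model \eqref{eq:model} in dimension $d_0$ with the
same class probabilities. Theorem~\ref{th:generic} bounds
$\cE(\widehat\eta_S,\eta^*)$ and gives \eqref{eq:upper}. \qed

\subsection{Proof of Theorem \ref{th:slope}}

The analysis of a single contrast follows \citet{blt} and \citet{acl}; we give
it in full to track $L$. Fix $l\ge2$. Write $\gamma=\gamma_l$,
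$\widehat u_l=\widehat\gamma_l-\gamma$, $|u|_V^2=u^TVu$ and
$\|u\|_\lambda=\sum_j\lambda_j|u|_{(j)}$. Let $P_n$ be the empirical measure.
The objective in \eqref{eq:slope} at $\gamma+u$, minus its value at $\gamma$,
has the form
\[
T(u)=P_nf_u+\|\gamma+u\|_\lambda-\|\gamma\|_\lambda,\qquad
f_u(x,y)=L\,\ind\{y\in\{1,l\}\}\,\phi_{x,y}(u^Tx),
\]
where each $\phi_{x,y}$ is convex, $1$-Lipschitz and zero at the origin.

Given $X=x$ and $Y\in\{1,l\}$, the label follows a binary logistic model with
parameter $\gamma$. Moreover, $2e^{-2M}\le L(p_1(x)+p_l(x))\le2e^{2M}$, and the
second derivative of $\ln(1+e^w)$ is at least $e^{-2M}/4$ for $|w|\le2M$. So for
$\gamma+u\in\cB-\cB$, with $c_M=e^{-4M}/4$,
\begin{equation}\label{eq:curv}
Pf_u\ge c_M|u|_V^2,\qquad Pf_u^2\le C_ML|u|_V^2,\qquad|f_u|\le4ML.
\end{equation}

Order the coordinates so that the $d_0$ largest entries of $|\gamma|$ come
first, in decreasing order, followed by the others in decreasing order of $|u|$.
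Bounding $\|\gamma+u\|_\lambda$ from below by the weighted sum in this order, we
get
\begin{equation}\label{eq:pen}
\|\gamma+u\|_\lambda-\|\gamma\|_\lambda
\ge\|u\|_\lambda-2\sum_{j\le d_0}\lambda_j|u|_{(j)}
\ge\|u\|_\lambda-2A\sqrt{2L\Delta/n}\,|u|_V.
\end{equation}
The last step uses Assumption~\ref{as:design}(ii) and
$\sum_{j\le d_0}\ln(de/j)\le2d_0\ln(de/d_0)$.

For $r>0$ let
$U_r=\{u:\gamma+u\in\cB-\cB,\ |u|_V\le r,\ \|u\|_\lambda\le r^2\}$ and
$Z_r=\sup_{U_r}|(P_n-P)f_u|$. Symmetrization and contraction give
$\E Z_r\le4\E\sup_{U_r}|\zeta^Tu|$, where
$\zeta=\frac Ln\sum_i\sigma_i\ind\{Y_i\in\{1,l\}\}X_i$ and the $\sigma_i$ are
independent random signs. Given the data, each $\zeta_j$ is sub-Gaussian with
variance proxy $v^2=(bL/n)^2\#\{i:Y_i\in\{1,l\}\}$. If $v>0$, the variable
$\Gamma=d^{-1}\sum_j\exp(\zeta_j^2/(4v^2))\ge1$ thus has conditional mean at
most $\sqrt2$, and
\[
|\zeta|_{(j)}^2\le4v^2\ln(\Gamma d/j)\le4v^2\Gamma\ln(de/j).
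\]
Since $|\zeta^Tu|\le\|u\|_\lambda\max_j|\zeta|_{(j)}/\lambda_j$ and
$\E v\le C_Mb\sqrt{L/n}$, it follows that $\E Z_r\le C_Mr^2/A$. Fix $A$ so that
$\E Z_r\le c_Mr^2/4$.

Talagrand's inequality \citep[Chapter 12]{blm} states that, for a separable
class of functions with $|f|\le F$ and $Pf^2\le\sigma^2$, the supremum $Z$ of
$|(P_n-P)f|$ is at most $2\E Z+C(\sigma\sqrt{t/n}+Ft/n)$ with probability at
least $1-e^{-t}$. Combine it with \eqref{eq:curv} and \eqref{eq:pen}. With that
probability, every $u\in U_r$ with $|u|_V=r$ or $\|u\|_\lambda=r^2$ satisfies
\begin{equation}\label{eq:boundary}
T(u)\ge\frac{c_M}2r^2-C_M\Big(r\sqrt{\frac{L(\Delta+t)}n}+\frac{Lt}n\Big).
\end{equation}
If $\lambda\equiv0$, we use instead
$\E Z_r\le4r(\E\zeta^TV^+\zeta)^{1/2}\le C_Mr\sqrt{Ld/n}$, where $V^+$ is the
pseudo-inverse, and obtain \eqref{eq:boundary} with $\Delta=d$.

The right-hand side of \eqref{eq:boundary} is positive for
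$r^2=C_M'L(\Delta+t)/n$ with $C_M'$ large enough. By convexity, $T\le0$ on the
segment from $0$ to $\widehat u_l$, so this segment cannot leave $U_r$. Thus
$P(|\widehat u_l|_V^2>C_M'L(\Delta+t)/n)\le e^{-t}$ for all $t>0$, whence
$(\E|\widehat u_l|_V^s)^{2/s}\le C_ML(\Delta+s)/n$. Finally, by
\eqref{eq:regret},
\[
\E\rho^2\le\frac{C_M}{L^2}\,\E\max_l(\widehat u_l^TX)^2
\le\frac{C_M}{L^2}\Big(\sum_{l}K_s^s\,\E|\widehat u_l|_V^s\Big)^{2/s}
\le C_MK_s^2L^{2/s}\,\frac{\Delta+s}{nL}.
\]
Apply \eqref{eq:compare} with $\cA$ the whole space. \qed

\section{Proofs of lemmas}

\subsection{Proof of Lemma \ref{lem:stable}}

Since $B\one=0$, the quantity $g(x)=1/\sum_k\exp(\beta_k^Tx)$ is the geometric
mean of the $p_k(x)$. Assumption~\ref{as:prob} therefore gives, on $\mathcal X$,
\begin{equation}\label{eq:g}
a/L\le g(x)\le1/L,\qquad\beta_l^Tx=\ln\frac{p_l(x)}{g(x)}\ge\ln a.
\end{equation}
The logits sum to zero, so $|B^Tx|_2\le|B^Tx|_1\le2L\ln(1/a)\le2L/a$. As
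$n\ge L$,
\begin{equation}\label{eq:ridge}
\frac q{n^2}\sum_{i=1}^n|B^TX_i|_2^2\le\frac{4L}{e^3n}\le\frac14.
\end{equation}

Put $r_{il}=(\delta_l-\delta_l')^TX_i$. For $i\in I$ let
$y_{il}=z_{il}-1-\delta_l^TX_i$, define $y'_{il}$ likewise, and let
\[
w_{il}=\frac{(y_{il})_+-(y'_{il})_+}{y_{il}-y'_{il}}\in[0,1],
\]
with $w_{il}=1$ if the denominator vanishes. If $z_{il}\ge3$, then $y_{il}\ge1$
and $y'_{il}\ge-2$, so $w_{il}\ge1/3$. Since $z\in\cG$,
\begin{equation}\label{eq:S}
S^2:=\sum_{i\in I}\sum_lw_{il}r_{il}^2
+\frac q{n^2}\sum_{i\notin I}\sum_lr_{il}^2\ge\frac q6\|D-D'\|_W^2.
\end{equation}
For $i\in I$ it follows that
$|r_{il}|\le\sqrt\tau\,\|D-D'\|_W\le\sqrt{6\tau/q}\,S$.

Adding the first-order optimality conditions on the convex set $\cK$ gives
$\langle\nabla F_{z,\vartheta}(D)-\nabla F_{z',\vartheta'}(D'),D-D'\rangle\le0$.
Written out, this is
\[
S^2\le\sum_{i\in I}\sum_lw_{il}(u_{il}+v_{il})r_{il}
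-(\vartheta-\vartheta')\frac q{n^2}\sum_{i\notin I}\sum_l(\beta_l^TX_i)r_{il}.
\]
By the Cauchy--Schwarz inequality, the bound on $|r_{il}|$ and
\eqref{eq:ridge}, the right-hand side is at most
$S\big(|u|_2+\sqrt{6\tau/q}\,|v|_1+|\vartheta-\vartheta'|/2\big)$. Together with
\eqref{eq:S} this proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:noise}}

The rows of $z$ are independent, and each has at most one non-zero entry. By
\eqref{eq:g}, $t+\beta_l^TX_i-\ln a\ge0$ for $t\ge0$, so
\begin{equation}\label{eq:pivot}
P(z_{il}>t)=p_l(X_i)\exp\{-(t+\beta_l^TX_i-\ln a)\}=\frac{\pi_i}L\,e^{-t},
\qquad\pi_i=aLg(X_i)\in[a^2,1].
\end{equation}
This determines the law of the row and does not depend on $l$, which proves the
invariance.

The matrix Chernoff inequality \citep[Theorem 1.1]{tropp} implies the following.
If independent positive semidefinite $k\times k$ matrices have norms at most
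$\tau$ and their sum has expectation $\succeq qI_k$, then the sum is
$\succeq(q/2)I_k$ except with probability $ke^{-q/(8\tau)}$. Apply this on $\cS$
to the matrix in the definition of $\cG$, multiplied on both sides by
$W^{-1/2}$. Its random summands have norms at most $H(X_i)\le\tau$, and its
deterministic part can be split into equal pieces of norm at most $\tau$. Its
expectation dominates $q$ times the identity, because $P(z_{il}\ge3)\ge q$ by
\eqref{eq:pivot}. Hence $P(z\notin\cG)\le Ln\,e^{-q/(8\tau)}\le1/n$.

For the last claim, let $\zeta_{il}$ be independent with density $e^{-|w|}/2$,
and set
\[
\widetilde z_{il}(\zeta)=\Big(|\zeta_{il}|-\max_{k\ne l}|\zeta_{ik}|
+\ln\pi_i\Big)_+.
\]
The gap between the two largest of $L$ independent standard exponentials is
standard exponential and independent of the position of the largest. So
$\widetilde z(\zeta)$ satisfies \eqref{eq:pivot} and has the law of $z$. When
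$\zeta$ is replaced by $\zeta'$, at most two entries of row $i$ of
$\widetilde z$ change, each by at most $2\max_l|\zeta_{il}-\zeta'_{il}|$. The
map $\widetilde z$ is therefore $4$-Lipschitz for both $|\cdot|_1$ and
$|\cdot|_2$.

The two-level concentration inequality of \citet{talagrand}, in the form given
by \citet{maurey}, states that for every Borel set $\mathcal U$ and $t>0$,
\[
P\big(\zeta\notin\mathcal U+6\sqrt t\,\mathbb B_2+9t\,\mathbb B_1\big)
\le e^{-t}/P(\zeta\in\mathcal U),
\]
where $\mathbb B_1$ and $\mathbb B_2$ are the unit balls of the two norms. Take
$\mathcal U=\widetilde z^{-1}(\mathcal Z)$. If $\zeta=\zeta'+u_0+v_0$ is the
corresponding decomposition, then $z'=\widetilde z(\zeta')$,
$u=\widetilde z(\zeta'+u_0)-z'$ and
$v=\widetilde z(\zeta)-\widetilde z(\zeta'+u_0)$ have the required properties.
\qed

\subsection{Proof of Lemma \ref{lem:leverage}}

Call a set $J$ of indices $\tau$-regular if $X_i^TW_J^{-1}X_i\le\tau$ for all
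$i\in J$. Since $W_J$ increases with $J$, induction on the steps shows that the
deletion procedure never removes a member of a regular set. Its output is
therefore the largest regular set, and does not depend on the order of the
points.

Run the procedure on $X_1,\dots,X_n$ and $X_{n+1}=X$, with threshold $\tau/2$
and the same weight $n^{-2}$. Let $J$ and $\widetilde W$ be the final set and
matrix. Each deletion multiplies the determinant by at most
$1-(1-n^{-2})\tau/2\le e^{-3\tau/8}$, and the final determinant is at least
$n^{-2d}$ times the initial one. So there are at most $6d\ln n/\tau$ deletions.
Let $\cA_0=\{n+1\in J\}$. By exchangeability,
\[
P(\cA_0^c)\le\frac{6d\ln n}{\tau(n+1)},\qquad
\E X^T\widetilde W^{-1}X\,\ind_{\cA_0}
=\frac1{n+1}\E\sum_{i\in J}X_i^T\widetilde W^{-1}X_i\le\frac d{n+1}.
\]

On $\cA_0$ we have $XX^T\preceq(\tau/2)\widetilde W$. The matrix attached to
$J\setminus\{n+1\}$ in the original sample is thus
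$\widetilde W-XX^T\succeq\widetilde W/2$. It follows that $X\in\cS$ and that
$J\setminus\{n+1\}$ is $\tau$-regular in the original sample. This set is then
contained in $I$, so $W\succeq\widetilde W/2$ and
$H(X)\le2X^T\widetilde W^{-1}X\le\tau$. \qed

\subsection{Proof of Lemma \ref{lem:holdout}}

Put $\cE_j=\cE(\eta_j,\eta^*)$ and
$U_j=\ind\{Y=\eta^*(X)\}-\ind\{Y=\eta_j(X)\}$. Then $\E U_j=\cE_j$, and the
selected index $\hat\jmath$ minimizes the sample mean $\bar U_j$. Fix $h>0$ and
write $w=h(h/h_0)^\alpha$. By Assumptions~\ref{as:prob} and~\ref{as:noise},
\[
\E U_j^2\le2\pb\,P(\eta_j(X)\ne\eta^*(X))\le2\pb\,(w+\cE_j)/h.
\]
By Bernstein's inequality, with probability at least $1-2Ne^{-t}$, for all $j$,
\[
|\bar U_j-\cE_j|\le\sqrt{\frac{4\pb t(w+\cE_j)}{mh}}+\frac tm
\le\frac{\cE_j+w}2+\frac{2\pb t}{mh}+\frac tm.
\]
On this event $\cE_{\hat\jmath}\le3\min_j\cE_j+2w+8\pb t/(mh)+4t/m$. Integrating
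the tail, the same bound holds for $\E\cE_{\hat\jmath}$ with $t=\ln(2eN)$.
Optimizing over $h$ by \eqref{eq:Phi} turns the two middle terms into
$C\Phi(\pb t/m)$. If $t/m\le\pb$, then \eqref{eq:Phi} also gives
$t/m\le\Phi(\pb t/m)$. Otherwise $\Phi(\pb t/m)\ge\pb$ and the lemma is trivial.
\qed

\section{Proofs of the lower bounds (Theorems \ref{th:lower}, \ref{th:double}
and \ref{th:rank})}

All three bounds come from one family of models. As is usual under a low-noise
condition \citep[e.g.,][]{at}, part of the mass is placed on an easy point and
the rest on cells with a small margin. We apply Fano's inequality to each cell.

\subsection{A general construction}

Take integers $J,Q,G\ge1$, an even $k\ge2$ and a real $\kappa\ge1$ such that
\begin{equation}\label{eq:cond}
Gk\le L,\qquad k(\kappa-1)\le L/4,\qquad h_0\le\frac{\kappa}{40L},\qquad
\kappa\ge2\ \text{ if } G>1.
\end{equation}
Take unit vectors $u_1,\dots,u_G\in\R^r$ with $|u_g^Tu_{g'}|\ln\kappa\le1/10$
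for $g\ne g'$. If $\kappa=1$, omit them and set $r=0$. Assume $r+1+JQ\le d$, and
put
\[
\psi=\frac{J\kappa\min(\kappa,G)\ln(Qk)}{nL},\qquad
h=h_0\min\Big\{1,\Big(\frac{\psi}{1024h_0^2}\Big)^{\frac1{\alpha+2}}\Big\},
\]
together with $\mu=\frac12(h/h_0)^\alpha$ and $t=4Lh/\kappa$. Then $t\le1/10$
and $\mu h^2\le\psi/2048$.

\emph{The design.} The features are a vector $U\in\R^r$, a scalar $X_0$ and $J$
blocks of $Q$ coordinates. Any remaining features are independent random signs
with zero coefficients. With probability $1-\mu$, $U=u_1$, $X_0=1$ and all
blocks vanish. Otherwise a cell $(g,j)$ is drawn uniformly from the $GJ$
possibilities, $U=u_g$, $X_0=0$, block $j$ is uniform on $\{-1,1\}^Q$, and the
other blocks vanish.

\emph{The coefficients.} Form $G$ disjoint groups of $k$ classes, with class 1
in group 1. Split each group into pairs, and let $v_l=e_l-e_{l'}$, where $l'$ is
the partner of $l$. Classes in group $g$ have coefficient $(\ln\kappa)u_g$ on
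$U$, and classes in no group have coefficient zero. The row of $X_0$ is
$v_1^T/10$. For each cell choose $\omega_{gj}=(f,l)$, with $1\le f\le Q$ and $l$
in group $g$, and add $tv_l^T$ to the row of feature $f$ of block $j$. Centering
the rows puts the matrix in $\cM$ without changing the model or creating
non-zero rows. We compute with the uncentered logits.

\emph{Probabilities and margins.} When $U=u_g$, the logits of group $g$ are
within $1/10$ of $\ln\kappa$, and all others are within $1/5$ of zero. By
\eqref{eq:cond} the denominator in \eqref{eq:model} lies between $e^{-1/5}L$ and
$\frac54e^{1/5}L$. Hence
\begin{equation}\label{eq:probs}
\frac\kappa{2L}\le p_l\le\frac{2\kappa}L\ \text{ in group } g,\qquad
\frac1{2L}\le p_l\le\frac2L\ \text{ outside it}.
\end{equation}
The same holds for convex combinations of the coefficient matrices.

In a cell with $\omega_{gj}=(f,l)$, the Bayes class is $l$ or $l'$, according to
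the sign of feature $f$ of block $j$. Its logit is $\ln\kappa+t$, and all other
logits are at most $\ln\kappa$. Thus
$p_{(1)}-p_{(2)}\ge\frac{\kappa}{2L}(1-e^{-t})>h$. When $X_0=1$, the same
calculation gives a margin above $\kappa/(40L)\ge h_0$. Since
$\mu\le(h/h_0)^\alpha$, Assumption~\ref{as:noise} holds.

\emph{Information.} Let $\omega$ and $\omega'$ differ only in cell $(g,j)$. The
logit vectors $\theta,\theta'$ then differ only when block $j$ is non-zero, and
only within group $g$, with $|\theta-\theta'|_2^2\le8t^2$. By Taylor's formula,
the Kullback--Leibler divergence between the two label distributions is at most
$\frac12\sum_l\widetilde p_l(\theta_l-\theta_l')^2$, where $\widetilde p$
corresponds to an intermediate logit vector. By \eqref{eq:probs}, the divergence
between the laws of the samples is at most
\[
\frac{n\mu}J\cdot4t^2\Big(\frac{2\kappa}{GL}+\frac2L\Big)
\le\frac{256\,nL\mu h^2}{J\kappa\min(\kappa,G)}\le\frac18\ln(Qk).
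\]
Let $\omega$ be uniformly distributed. Even given its other components, any
estimator of $\omega_{gj}$ errs with probability at least $1/4$. This follows
from Fano's inequality if $Qk\ge4$, and from Pinsker's inequality if $Qk=2$.

\emph{Excess risk.} The Bayes rule on a cell depends only on $\omega_{gj}$, and
the rules for two different values disagree on at least half of the cell. Given
a classifier, estimate $\omega_{gj}$ by the value whose rule is closest to it on
the cell. If this estimate is wrong, the classifier differs from the Bayes rule
on at least a quarter of the cell. Summing over the cells,
\begin{equation}\label{eq:lower}
\inf_{\widetilde\eta}\max_\omega\cE(\widetilde\eta,\eta^*)
\ge\frac{\mu h}{16}\ge2^{-15}\min\{h_0,\Phi(\psi)\}.
\end{equation}

\emph{Isotropy.} The design has finite support. The block features are
orthogonal in $L_2(P_X)$ to one another and to $(U,X_0)$. Rescale them, and
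replace $(U,X_0)$ by an orthonormal basis of its span, adding independent signs
if the span has dimension below $r+1$. This gives $V=I_d$ and the same logits.
When $r=0$ it only rescales rows, and so preserves their supports and the rank.
If $G=1$ or $Q=1$, at most $r+1+J$ rows are non-zero.

\subsection{Choice of the parameters}

\emph{Theorem~\ref{th:double}.} Take $\kappa=G=1$, $k=2\lfloor L/2\rfloor$,
$J=d_0-1$ and $Q=\lfloor d/d_0\rfloor$. There are $d_0$ non-zero rows, each with
two non-zero entries summing to zero, and the logits are at most $1/10$ in
absolute value. Since $\psi\ge c\,d_0\ln(Lde/d_0)/(nL)$, the claim follows from
\eqref{eq:lower}.

\emph{Theorem~\ref{th:rank}.} Take $\kappa=G=Q=1$, $J=d-1$ and
$k=2\min(r_0,\lfloor L/2\rfloor)$. The logits are again at most $1/10$ in
absolute value. All rows lie in the span of the $v_l^T$, which has dimension
$k/2\le r_0$. Since $k\ge\max(2,r_0)$, we have $\psi\ge c\,d\ln(er_0)/(nL)$.

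\emph{Theorem~\ref{th:lower}.} If $L\pb\le16$, then $h_0\le1/(40L)$ and
$\Psi\le Cd_0\ln(Lde/d_0)/(nL)$. The models used for Theorem~\ref{th:double}
satisfy Assumption~\ref{as:prob} by \eqref{eq:probs}, and they give the result.

If $L\pb>16$, set $\kappa=L\pb/8>2$ and $J=\lfloor d_0/2\rfloor$. We make two
choices of the other parameters. Both satisfy \eqref{eq:cond} and, by
\eqref{eq:probs}, Assumption~\ref{as:prob}. The first is $G=r=1$, $k=2$ and
$Q=\lfloor d/d_0\rfloor$, for which
\[
\psi\ge c\,\frac{\pb\,d_0\ln(de/d_0)}n.
\]
The second is $G=\lceil\kappa\rceil$, $k=2\lfloor1/\pb\rfloor$, $Q=1$ and
$r=\lceil400\ln^2\kappa\,\ln G\rceil$, for which
\[
\psi\ge c\,\frac{L\pb^2d_0\ln(e/\pb)}n.
\]
To find the vectors $u_g$ in the second case, draw them independently and
uniformly from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality a given pair
violates the requirement with probability at most $2G^{-2}$, and there are fewer
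than $G^2/2$ pairs.

In both cases the condition $d_0\ge C\ln^3(L\pb)$ ensures $r+1\le d_0/2$. Hence
$r+1+JQ\le d$ and at most $d_0$ rows are non-zero. The larger of the two values
of $\psi$ is at least $c\Psi$, and \eqref{eq:lower} completes the proof. \qed

\end{document}
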